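# Optimal Regret of Efficient Algorithms for Deep Stochastic Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a deep stochastic contextual bandit (SCB), the expected rewards are given by a nonlinear model that must be trained while the agent acts. Zhu et al. (2021) studied this problem under the usual conditions of non-convex optimization: the training objective has a Lipschitz Hessian and strict saddle points. We show that the best regret exponent attainable in polynomial time under these conditions is $4/7$. More generally, it is $2k/(4k-1)$ when the objective has $k\ge2$ Lipschitz derivatives. The upper bound needs only a Lipschitz reward model and uses no regression oracle. It rests on a semidefinite program that builds, from unlabeled contexts, a small ensemble whose span approximates the true rewards far better than the trained model does. The matching lower bound assumes only that one-way functions exist, and it holds even when every local minimizer is global. Unbounded computation achieves exponent $1/2$ on the same problems.

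## Introduction

An SCB proceeds in rounds. In round $t$, a context $d_t$ is drawn independently from an unknown distribution $\mathcal D$. The agent picks an action $a_t\in\{1,\dots,K\}$ and sees only its reward $r_{d_t,a_t}\in[0,1]$.

**Definition 1 (Reward Function).** The agent is given a model $f_a(d;x)\in[0,1]$ with parameter $x\in\mathbb R^n$. For some unknown $x^*$, we have $\mathbb E[r_{d,a}\mid d,a]=f_a(d;x^*)$ for all $d$ and $a$.

Performance is measured by the expected cumulative regret
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big[\max_a f_a(d_t;x^*)-f_{a_t}(d_t;x^*)\Big].$$

When $f$ is a deep neural network, an efficient algorithm needs some assumption under which $f$ can be trained. Zhu et al. (2021) place this assumption on the objective with full feedback, $F(x)$, which is the squared error summed over all actions. Inverse propensity scoring (IPS) then gives unbiased gradients of $F$. The variance of these gradients grows as the policy becomes greedy, and they ask how learning should be balanced against this drift. The best regret that their assumptions permit has remained unknown.

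Two rates are natural candidates. Exploring uniformly, minimizing $F$ and then acting greedily gives $T^{2/3}$. Reductions to regression give $\sqrt T$, but they must minimize the error weighted by the agent's own policy, and the assumptions do not concern that objective. We show that neither rate is the answer.

**Contributions.** Let $\Lambda_k=2k/(4k-1)$, so that $\Lambda_2=4/7$, $\Lambda_3=6/11$ and $\Lambda_4=8/15$.

- We give a polynomial-time *stage-wise ensemble* algorithm, SE-SCB. If $F$ is strict saddle with $k$ Lipschitz derivatives, its regret has exponent $\Lambda_k$, apart from a term for the gap between local and global minima. The case $k=2$ is the setting of Zhu et al.
- The main step is a linearization theorem for models that need not be differentiable. Starting from a parameter with error $\delta$, we construct polynomially many copies of the model whose span has error of order $\delta^{2-1/k}$.
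- If one-way functions exist, no polynomial-time agent attains a smaller exponent, for any $k\ge2$. Thus each additional derivative of the objective lowers the optimal exponent, and no finite number of derivatives yields $\sqrt T$.

**Related Work.** With their recommended parameters and a further assumption on the best action, Zhu et al. (2021) bound by $\tilde O(T^{11/12})$ the number of rounds that disagree with a locally optimal policy. The best regret rate previously available under our assumptions is, to our knowledge, the $T^{2/3}$ of uniform exploration (Langford and Zhang 2007). Terekhov (2025) obtains $\tilde O(T^{4/5})$ from local convexity and a pre-trained initialization.

Known $\sqrt T$ bounds need more. They use regression oracles for adaptively collected data (Foster and Rakhlin 2020; Simchi-Levi and Xu 2022), very wide networks (Zhou, Li, and Gu 2020; Deb et al. 2024), or a special architecture (Xu et al. 2024). The closest algorithm is GO-UCB (Liu and Wang 2023). It explores uniformly and then linearizes the model, in the spirit of Le Cam's one-step estimator. We borrow this two-phase outline. GO-UCB requires a bounded Hessian of the *model* and a global optimization oracle, and we have neither.

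Golowich, Moitra, and Rohatgi (2024) and Brukhim et al. (2025) separate interactive from supervised learning computationally, in other settings. Our lower bound uses two older ideas: an informative but costly action (Cesa-Bianchi, Lugosi, and Stoltz 2006), and a secret that is revealed only by additional samples (Decatur, Goldreich, and Ron 1999). The new step is to hide the secret while keeping $F$ as smooth as the upper bound allows.

Our semidefinite program is a moment relaxation in the sense of Lasserre (2001). Roundings for cubic optimization, such as those of Hsieh et al. (2024), keep the domain and lose a factor in value. Ours keeps the value and enlarges the domain. The ensemble is grown like a greedy reduced basis (Binev et al. 2011), and its size is bounded by a determinant argument familiar from linear bandits (Abbasi-Yadkori, Pál, and Szepesvári 2011).

**Organization.** The next three sections give the assumptions, the algorithm and the theorems. Proofs are in the appendices.

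## The Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of vectors and the operator norm of matrices and tensors. For functions of a context and an action, let $\langle g,g'\rangle_{\mathcal D}=\mathbb E_d\sum_a g(d,a)g'(d,a)$, with norm $\|\cdot\|_{\mathcal D}$. The function $(d,a)\mapsto f_a(d;x)$ is written $f[x]$.

**Definition 2 (The Objective with Full Feedback).** $F(x)=\mathbb E_d\sum_{a=1}^K\mathbb E\big[(f_a(d;x)-r_{d,a})^2\mid d,a\big]$.

Clearly $0\le F\le K$. Expanding the square gives
$$F(x)-F(x^*)=\|f[x]-f[x^*]\|_{\mathcal D}^2. \tag{1}$$

**Definition 3 (Strict Saddle; Ge et al. 2015).** $F$ is $(\alpha,\gamma,\epsilon,\varrho)$-strict saddle if every $x$ satisfies one of the following:

1. $\|\nabla F(x)\|\ge\epsilon$.
2. $\nabla^2F(x)$ has an eigenvalue at most $-\gamma$.
3. $x$ is within distance $\varrho$ of a local minimizer $x^l$, and $F$ is $\alpha$-strongly convex on the ball of radius $2\varrho$ around $x^l$.

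Fix an integer $k\ge2$. The agent knows $k$ and a number $P\ge\max(n,K,2)$ for which the following hold.

**Assumption 1.** Each $f_a(d;\cdot)$ is $P$-Lipschitz.

**Assumption 2.** The derivatives $\nabla F,\dots,\nabla^kF$ exist and are $P$-Lipschitz, and $F$ is strict saddle with $\alpha,\gamma,\epsilon,\varrho\ge1/P$.

Assumption 2 concerns only the objective of the true parameter $x^*$. It allows spurious local minimizers, whose quality we measure by
$$\varepsilon_{\rm loc}^2=\sup\{F(x^l)-F(x^*):\ x^l\text{ is a local minimizer of }F\}.$$
The agent does not know $\varepsilon_{\rm loc}$.

We write $\mathrm{poly}$ for a quantity bounded by a polynomial in $P$ and $\log T$, where the polynomial depends only on $k$. An agent is *polynomial-time* if its running time is polynomial in $T$, $P$ and the time needed to evaluate $f$. We treat evaluations and eigendecompositions as exact, since all tolerances below are inverse polynomial in $P$ and $T$.

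**Remark 1.** A smooth objective does not make the model locally linear. Take $n=1$ and $K=2$, and suppose that near $w=x-x^*=0$,
$$f(d;x)-f(d;x^*)=|w|\,(\cos\log|w|,\ \sin\log|w|).$$
This model is Lipschitz and $F(x)-F(x^*)=w^2$. However, the tangent line at $w$ misses the true rewards by $|w|/\sqrt2$. Gradient features therefore gain only a constant factor.

## The Proposed Method

**Notations.** Stage $s$ has $T_s=2^s$ rounds. Within stage $s$ we replace $P$ by $\max(P,s)$ and set
$$\delta=T_s^{-k/(4k-1)},\qquad \tau=\delta^{1-1/k},\qquad N=n+n^2,\qquad R=4N^4,$$
$$\eta=3P^5R^4\tau^2,\qquad \lambda=4\bar m\eta .$$
Here $\bar m=\mathrm{poly}$ is the bound on the ensemble size in Lemma 5. The choice of $\delta$ gives
$$\delta^{-2}=T_s\,\delta\tau=T_s^{\Lambda_k}. \tag{2}$$
A stage is *long* if $T_s\ge P^C$, for a sufficiently large constant $C=C(k)$. The other stages contain $\mathrm{poly}$ rounds in total, and the agent acts arbitrarily in them. A long stage has three parts.

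**Localization.** The agent restarts from a fixed point, selects actions uniformly, and descends on $F$ using IPS estimates.

**Lemma 1.** With probability at least $1-T_s^{-2}$, using $\mathrm{poly}\cdot\delta^{-2}$ rounds, the agent finds a point $x_0$ within $\delta/2$ of a local minimizer $x^l$, with $\nabla^2F(x_0)\succeq I/P$. It also finds a symmetric matrix $A_0$ and, if $k\ge3$, a symmetric tensor $C_0$, such that
$$\|A_0-\tfrac12\nabla^2F(x_0)\|\le\tau,\qquad \|C_0-\tfrac16\nabla^3F(x_0)\|\le\tau^2/\delta .$$

For $k=2$ we set $C_0=0$.

**Ensemble Construction.** This part uses no rewards. Rescale the model around $x_0$ by
$$g_u=\frac{f[x_0+\delta u]-f[x_0]}{\delta},\qquad g_*=\frac{f[x^*]-f[x_0]}{\delta},\qquad D(u)=\|g_u-g_*\|_{\mathcal D}^2 .$$
We seek a few points $u$ such that $g_*$ is close to the span of the $g_u$. The starting point is the identity
$$\langle g_u,g_*\rangle_{\mathcal D}=\tfrac12\big(\|g_u\|_{\mathcal D}^2-[D(u)-D(0)]\big). \tag{3}$$
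The norm on the right can be estimated from contexts alone. By (1), $D$ is a rescaled copy of $F$, so it is nearly a polynomial. Hence a few unknown coefficients determine all the inner products in (3), however irregular the model is.

A *hypothesis* about these coefficients is a pair $\xi=(v,E)\in\mathbb R^n\times\mathbb R^{n\times n}=\mathbb R^N$. Here $v$ guesses the minimizer of $D$, and $E$ corrects the estimated Hessian. Define
$$p_\xi(u)=u^\top A_0u+\delta\,C_0[u,u,u]-2u^\top A_0v+\tau\,u^\top Eu,\qquad c(\xi)=-p_\xi(v).$$
These are the hypothesized values of $D(u)-D(0)$ and of $D(0)-D(v)$. For fixed $u$, the first is affine in $\xi$. The second is a polynomial of degree three in $\xi$.

Let $G(u,u')$ be the average of $\sum_ag_u(d,a)g_{u'}(d,a)$ over the contexts of the previous stage. For a finite set $U\subset\mathbb R^n$, let $G_U$ be the resulting Gram matrix. Let $b_U(\xi)$ be the vector with entries $\frac12(G(u,u)-p_\xi(u))$ for $u\in U$. Define
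$$H_U(\xi)=\min_{w\in\mathbb R^U}\big\{c(\xi)-2w^\top b_U(\xi)+w^\top G_Uw+\lambda\|w\|^2\big\}=c(\xi)-b_U(\xi)^\top(G_U+\lambda I)^{-1}b_U(\xi). \tag{4}$$
If the hypothesis $\xi$ is correct, $H_U(\xi)$ controls the squared distance from $g_*$ to the span of the ensemble.

The agent does not know the correct hypothesis, so it makes $H_U$ small on the whole cube $[-1,1]^N$. Adding $v$ to $U$ makes $H_U$ small at every hypothesis $(v,E)$. Finding a hypothesis that still needs this is a cubic maximization, which is NP-hard in general. We therefore relax it.

**Definition 4.** Let $\mathcal P$ be the set of linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most three in $\xi$ such that $\tilde{\mathbb E}[1]=1$ and
$$\tilde{\mathbb E}\big[(1\pm\xi_i)\,\ell(\xi)^2\big]\ge0\quad\text{for every coordinate }i\text{ and every affine }\ell .$$

Evaluation at any point of the cube belongs to $\mathcal P$, and maximizing $\tilde{\mathbb E}H_U$ over $\mathcal P$ is a semidefinite program. The relaxation can be rounded with no loss of value if we allow points outside the cube.

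**Lemma 2 (Exact Rounding).** For every $\tilde{\mathbb E}\in\mathcal P$, one can compute in polynomial time a probability distribution $\nu$ with at most $6N^3$ atoms, each of norm at most $R$, such that $\mathbb E_\nu\,q=\tilde{\mathbb E}\,q$ for all polynomials $q$ of degree at most three.

**Action Selection.** The ensemble supplies the features $\varphi(d,a)=(g_u(d,a))_{u\in U}/(PR\sqrt{\bar m})$, which satisfy $\|\varphi\|\le1$. For the rest of the stage, the agent works with the class
$$\Phi=\{f[x_0]+\theta^\top\varphi:\ \|\theta\|\le1\}$$
and applies the following result.

**Fact 1 (Foster et al. 2020, Theorem 1).** Let $\Phi$ be a class of functions from context-action pairs to $[-1,2]$. Suppose an online regression algorithm has square-loss regret at most $\mathcal R_{\rm sq}$ against $\Phi$ on every sequence of $T$ rounds. Then an efficient reduction achieves, on every fixed sequence of contexts, expected regret
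$$O\big(\sqrt{KT\mathcal R_{\rm sq}\log T}+\varepsilon\sqrt K\,T\big),\qquad \varepsilon^2=\inf_{\phi\in\Phi}\frac1T\sum_{t=1}^T\max_a\big(\phi(d_t,a)-f_a(d_t;x^*)\big)^2,$$
without knowledge of $\varepsilon$.

This is their theorem with the standard basis as action set and loss $-r/2$, combined with their reduction from weighted to unweighted regression. For our class, the online Newton step runs in polynomial time with $\mathcal R_{\rm sq}=O(\bar m\log T)$ (Hazan, Agarwal, and Kale 2007).

> **Algorithm 1: SE-SCB.** In each long stage $s$:
>
> 1. Obtain $x_0$, $A_0$ and $C_0$ by Lemma 1. Set $U=\varnothing$.
> 2. Find $\tilde{\mathbb E}\in\mathcal P$ that maximizes $\tilde{\mathbb E}H_U$ up to additive error $\lambda$.
> 3. If $\tilde{\mathbb E}H_U>7\lambda$, round $\tilde{\mathbb E}$ by Lemma 2, add the $v$-part of every atom to $U$, and return to step 2.
> 4. Run the algorithm of Fact 1 on $\Phi$ until the stage ends.
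>
> If a loop exceeds the length proved for it below, act arbitrarily for the rest of the stage.

## Theoretical Analysis

**The Upper Bound.** Fix a long stage and let $e^2=(F(x^l)-F(x^*))/\delta^2$. Let $\mathfrak E$ be the event that the conclusions of Lemma 1 hold and that
$$|G(u,u')-\langle g_u,g_{u'}\rangle_{\mathcal D}|\le\eta\quad\text{whenever }\|u\|,\|u'\|\le R. \tag{5}$$

The first lemma shows that a correct hypothesis exists.

**Lemma 3.** We have $\Pr(\mathfrak E)\ge1-2T_s^{-2}$. On $\mathfrak E$, there is $\xi^*\in[-1,1]^N$ such that
$$|D(u)-D(0)-p_{\xi^*}(u)|\le\eta\ \text{ for all }\|u\|\le R,\qquad D(0)\le e^2+c(\xi^*)+\eta .$$

The next two lemmas show that $H_U$ certifies the quality of the ensemble, and that it becomes small quickly.

**Lemma 4.** On $\mathfrak E$, let $U$ consist of at most $\bar m$ points of norm at most $R$, and let $w$ attain the minimum in (4) at $\xi^*$. Then
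$$\Big\|g_*-\sum_{u\in U}w_ug_u\Big\|_{\mathcal D}^2+\frac\lambda2\|w\|^2\le e^2+H_U(\xi^*)+2\eta .$$

**Lemma 5.** There is $\bar m=\mathrm{poly}$ such that on $\mathfrak E$, for every choice of $\lambda\ge1/T_s$, steps 2 and 3 terminate with $|U|\le\bar m$ and $H_U\le8\lambda$ on $[-1,1]^N$.

The bound $\bar m$ does not depend on $\lambda$, so the choice $\lambda=4\bar m\eta\ge\tau^2\ge1/T_s$ is not circular.

**Theorem 1 (Linearization).** Under Assumptions 1 and 2, on the event $\mathfrak E$, some $\phi\in\Phi$ satisfies
$$\|\phi-f[x^*]\|_{\mathcal D}^2\le2\varepsilon_{\rm loc}^2+\mathrm{poly}\cdot\delta^{4-2/k}.$$

**Theorem 2 (Regret).** Under Assumptions 1 and 2, SE-SCB is polynomial-time, and for every $T$,
$$\mathrm{Reg}(T)\le\mathrm{poly}\cdot T^{2k/(4k-1)}+O\big(\sqrt K\,\varepsilon_{\rm loc}\,T\big).$$

**Remark 2.** The last term is the price of spurious local minimizers. A term of the same form appears in the regret decomposition of Zhu et al. (2021). It vanishes when all local minimizers are global.

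**The Lower Bound.** One-way functions are understood to be secure against polynomial-size circuits.

**Theorem 3 (Optimality).** Suppose one-way functions exist. For each $k\ge2$ there is a constant $C_k$ with the following property. For every polynomial-time agent and every integer $q\ge C_k$, there are problems with arbitrarily large $n$ such that:

1. $K=3$, the model is computable in polynomial time, and its program is given to the agent.
2. Assumptions 1 and 2 hold with $P\le n^{C_k}$, and $\varepsilon_{\rm loc}=0$.
3. At horizon $T=n^{(4k-1)q}$, the agent has $\mathrm{Reg}(T)\ge T^{2k/(4k-1)}/(10^4n)$.

Since $q$ can be arbitrarily large, no polynomial-time agent guarantees regret $\mathrm{poly}\cdot T^{\Lambda_k-c}$ for any $c>0$, even on problems with $\varepsilon_{\rm loc}=0$.

In the construction, two good actions differ by about $\delta^{2-1/k}$, with a pseudorandom sign. A third, poor action reveals the key, but only after about $\delta^{-2}$ selections. The model is arranged so that the roughest parts of the three squared errors cancel in $F$.

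**Remark 3.** The obstacle is purely computational. An unbounded agent can localize to radius $1/P$ in $\mathrm{poly}$ rounds. It can then apply Fact 1 with exponential weights over a $1/(PT)$-net of that ball, for which $\mathcal R_{\rm sq}=O(n\log T)$. Its regret is $\mathrm{poly}\cdot\sqrt T+O(\sqrt K\varepsilon_{\rm loc}T)$.

## Conclusions and Future Work

Assuming one-way functions, the optimal polynomial-time regret exponent for deep SCB with a strict saddle objective is $2k/(4k-1)$, where $k$ counts the Lipschitz derivatives of the objective. In the standard case of a Lipschitz Hessian, it is $4/7$.

The results determine the exponent of $T$ only. The polynomial factors in SE-SCB are large, and we do not propose it for practical use. The hard models are purpose-built and depend on the horizon. It remains open to find the optimal dependence on $n$, and to decide whether a first-order method with $O(n)$ memory can reach the same exponents.

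## References

- Abbasi-Yadkori, Y.; Pál, D.; and Szepesvári, C. 2011. Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Binev, P.; Cohen, A.; Dahmen, W.; DeVore, R.; Petrova, G.; and Wojtaszczyk, P. 2011. Convergence rates for greedy algorithms in reduced basis methods. *SIAM J. Math. Anal.*
- Brukhim, N.; Pacchiano, A.; Dudík, M.; and Schapire, R. 2025. On the hardness of bandit learning. arXiv:2506.14746.
- Cesa-Bianchi, N.; Lugosi, G.; and Stoltz, G. 2006. Regret minimization under partial monitoring. *Math. Oper. Res.*
- Deb, R.; Ban, Y.; Zuo, S.; He, J.; and Banerjee, A. 2024. Contextual bandits with online neural regression. *ICLR*.
- Decatur, S.; Goldreich, O.; and Ron, D. 1999. Computational sample complexity. *SIAM J. Comput.*
- Foster, D.; Gentile, C.; Mohri, M.; and Zimmert, J. 2020. Adapting to misspecification in contextual bandits. *NeurIPS*; arXiv:2107.05745.
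- Foster, D.; and Rakhlin, A. 2020. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
- Ge, R.; Huang, F.; Jin, C.; and Yuan, Y. 2015. Escaping from saddle points: Online stochastic gradient for tensor decomposition. *COLT*.
- Goldreich, O.; Goldwasser, S.; and Micali, S. 1986. How to construct random functions. *J. ACM*.
- Golowich, N.; Moitra, A.; and Rohatgi, D. 2024. Exploration is harder than prediction. arXiv:2404.03774.
- Håstad, J.; Impagliazzo, R.; Levin, L.; and Luby, M. 1999. A pseudorandom generator from any one-way function. *SIAM J. Comput.*
- Hazan, E.; Agarwal, A.; and Kale, S. 2007. Logarithmic regret algorithms for online convex optimization. *Machine Learning*.
- Hsieh, J.-T.; Kothari, P.; Pesenti, L.; and Trevisan, L. 2024. New SDP roundings and certifiable approximation for cubic optimization. *SODA*.
- Langford, J.; and Zhang, T. 2007. The epoch-greedy algorithm for contextual multi-armed bandits. *NeurIPS*.
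- Lasserre, J. 2001. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.*
- Liu, C.; and Wang, Y.-X. 2023. Global optimization with parametric function approximation. *ICML*.
- Naor, M. 1991. Bit commitment using pseudorandomness. *J. Cryptology*.
- Simchi-Levi, D.; and Xu, Y. 2022. Bypassing the monster. *Math. Oper. Res.*
- Terekhov, M. 2025. Contextual bandit optimization with pre-trained neural networks. arXiv:2501.06258.
- Xu, K.; Bastani, H.; Goel, S.; and Bastani, O. 2024. Stochastic bandits with ReLU neural networks. arXiv:2405.07331.
- Zhou, D.; Li, L.; and Gu, Q. 2020. Neural contextual bandits with UCB-based exploration. *ICML*.
- Zhu, T.; Liang, G.; Zhu, C.; Li, H.; and Bi, J. 2021. An efficient algorithm for deep stochastic contextual bandits. *AAAI*; arXiv:2104.05613.

## Appendix A. Proofs for the Proposed Method

### Proof of Lemma 1

The argument combines finite differences with the standard descent along gradients and directions of negative curvature.

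*Estimating derivatives.* We first prove the following claim.

> For any $x$, any $1\le j\le k$ and any $0<h\le1$, a total of $\mathrm{poly}\cdot h^{-2k}$ uniform rounds give a symmetric estimate of $\nabla^jF(x)$ with error at most $h^{k+1-j}$, with probability at least $1-T_s^{-3}$.

Let $\|b\|\le k$ and $0<t\le1$. For a uniform action $a$, consider the IPS variable
$$Kt^{-k}\Big[\big(f_a(d;x'+t^kb)-r_{d,a}\big)^2-\big(f_a(d;x')-r_{d,a}\big)^2\Big].$$
It is bounded by $2KkP$. Its mean is $(F(x'+t^kb)-F(x'))/t^k$, which is within $Pk^2t^k$ of $\langle\nabla F(x'),b\rangle$. By Hoeffding's inequality, $\mathrm{poly}\cdot t^{-2k}$ rounds estimate this slope to within $\mathrm{poly}\cdot t^k$.

Do this at $x'=x+itb$ for $i=0,\dots,k-1$. The function $\psi(z)=\langle\nabla F(x+zb),b\rangle$ is within $\mathrm{poly}\cdot|z|^k$ of its Taylor polynomial of degree $k-1$. Inverting a fixed $k\times k$ Vandermonde matrix therefore gives $\psi^{(j-1)}(0)=\nabla^jF(x)[b,\dots,b]$ to within $\mathrm{poly}\cdot t^{k+1-j}$.

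By polarization, each entry of $\nabla^jF(x)$ is a fixed linear combination of such values, with $b$ a sum of at most $j$ standard basis vectors. Taking $t=h/\mathrm{poly}$ and a union bound proves the claim.

Each use of the claim below takes fresh rounds. In a long stage there are fewer than $T_s$ uses, so all succeed with probability at least $1-T_s^{-2}$.

*Reaching a strongly convex region.* At the current point $x$, estimate the gradient and the Hessian to accuracy $\zeta=1/(96P^3)$. Call the gradient estimate $\hat g$.

- If $\|\hat g\|\ge1/(2P)$, move to $x-\hat g/P$. Then $F$ decreases by at least $\|\hat g\|^2/(2P)-\zeta\|\hat g\|/P\ge1/(16P^3)$.
- Otherwise, suppose the estimated Hessian has a unit eigenvector $b$ with eigenvalue at most $-1/(2P)$. Choose its sign so that $\langle\hat g,b\rangle\le0$, and move to $x+tb$ with $t=1/(4P^2)$. Then $F$ changes by at most $t\zeta-t^2/(8P)+Pt^3/6=-1/(384P^5)$.
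- If neither case applies, stop.

Since $0\le F\le K$, the procedure stops after $\mathrm{poly}$ steps. At that point the first two conditions of Definition 3 fail, so $x$ is within $\varrho$ of a local minimizer $x^l$ as in the third. Strong convexity gives $2\varrho^2/P\le K$, so $\varrho\le P$.

*Converging in the region.* Now take steps $x\leftarrow x-\hat g/P$ with gradient accuracy $\delta/(4P)$. Each step costs $\mathrm{poly}\cdot\delta^{-2}$ rounds. Since $I/P\preceq\nabla^2F\preceq PI$ on the ball, the new point $x'$ satisfies
$$\|x'-x^l\|\le(1-P^{-2})\|x-x^l\|+\delta/(4P^2).$$
Thus the iterates stay within $\varrho$ of $x^l$, and they are within $\delta/2$ of it after $\lceil P^2\log(4P/\delta)\rceil$ steps. Call the final point $x_0$. The claim with $h=\delta^{1/k}$ gives $A_0$ (take $j=2$) and, when $k\ge3$, $C_0$ (take $j=3$). ∎

### Proof of Lemma 2

*Bounds on the moments.* Adding the two constraints for $\xi_i$ gives $\tilde{\mathbb E}\ell^2\ge0$. The constraints themselves say that $|\tilde{\mathbb E}[\xi_i\ell^2]|\le\tilde{\mathbb E}\ell^2$. Apply this to $t\ell\pm\ell'/t$, subtract, and optimize over $t$. This gives, for all affine $\ell$ and $\ell'$,
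$$|\tilde{\mathbb E}[\xi_i\,\ell\ell']|\le\big(\tilde{\mathbb E}\ell^2\;\tilde{\mathbb E}\ell'^2\big)^{1/2}. \tag{6}$$
The identity $2(1-\xi_i^2)=(1+\xi_i)(1-\xi_i)^2+(1-\xi_i)(1+\xi_i)^2$ gives $\tilde{\mathbb E}\xi_i^2\le1$. By (6), all moments of degree at most three lie in $[-1,1]$.

In particular, $\mathcal P$ is compact. The uniform distribution on the cube satisfies its constraints with a constant margin. Hence the ellipsoid method performs step 2 of the algorithm in polynomial time.

Let $\mu=\tilde{\mathbb E}\xi$. The covariance $\tilde{\mathbb E}(\xi-\mu)(\xi-\mu)^\top$ is positive semidefinite. Let $o_i$ be its orthonormal eigenvectors and $\sigma_i^2\le N$ its eigenvalues. Put $z_i=\langle o_i,\xi-\mu\rangle$. For an ordered triple $\iota=(i,j,l)$, define
$$\kappa_\iota=\tilde{\mathbb E}[z_iz_jz_l],\qquad m_\iota=\max(\sigma_i,\sigma_j,\sigma_l).$$
Since $\|o_i\|_1\le\sqrt N$ and $\|\mu\|_\infty\le1$, inequality (6) and Cauchy–Schwarz give $|\kappa_\iota|\le2\sqrt N\sigma_j\sigma_l$. By symmetry, whenever $\kappa_\iota\ne0$, all three $\sigma$'s are positive and
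$$|\kappa_\iota|\le2\sqrt N\,\sigma_i\sigma_j\sigma_l/m_\iota . \tag{7}$$

*Matching the third moments.* For each $\iota$ with $\kappa_\iota\ne0$, define a probability $\pi_\iota$ and a real number $t_\iota$ by
$$\pi_\iota=\frac{m_\iota^2}{3N^{10}},\qquad 6\pi_\iota t_\iota^3\,\sigma_i\sigma_j\sigma_l=\kappa_\iota .$$
By (7), $|t_\iota|m_\iota\le N^{7/2}$, and hence $\pi_\iota t_\iota^2\le1/(3N^3)$. Also $\sum_\iota\pi_\iota\le1/3$.

With probability $\pi_\iota$, let
$$Z=t_\iota\,(s_1\sigma_io_i+s_2\sigma_jo_j+s_3\sigma_lo_l),$$
where $(s_1,s_2,s_3)$ is uniform over the four sign patterns with product $1$. These signs are unbiased and pairwise independent. Thus, for any vector $a=\sum a_io_i$, this component contributes:

- $0$ to $\mathbb E\langle a,Z\rangle$;
- $\pi_\iota t_\iota^2(\sigma_i^2a_i^2+\sigma_j^2a_j^2+\sigma_l^2a_l^2)$ to $\mathbb E\langle a,Z\rangle^2$;
- $\kappa_\iota a_ia_ja_l$ to $\mathbb E\langle a,Z\rangle^3$.

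The same formulas hold when indices coincide. Summing over $\iota$, the third central moments are matched exactly. The second-moment matrix used so far is diagonal in the basis $(o_i)$, and its $i$-th entry is at most $3\sigma_i^2\sum_\iota\pi_\iota t_\iota^2\le\sigma_i^2$.

*Matching the second moments.* Let $\bar\sigma_i^2\in[0,\sigma_i^2]$ be the missing variance in direction $o_i$, and let $\pi_0\ge2/3$ be the unused probability. Spread $\pi_0$ equally over the $2N$ points $Z=\pm\sqrt{N/\pi_0}\,\bar\sigma_io_i$. This supplies the missing variance and adds nothing to the odd moments.

Let $\nu$ be the law of $\mu+Z$. It matches all moments of degree at most three. It has at most $4N^3+2N\le6N^3$ atoms, each of norm at most $\sqrt N+3N^{7/2}\le R$. ∎

## Appendix B. Proofs of the Upper Bound

### Proof of Lemma 3

The point $x_0$ is independent of the $T_s/2$ contexts of the previous stage. For $\|u\|\le R$, the value $g_u(d,a)$ is bounded by $PR$ and is $P$-Lipschitz in $u$. Apply Hoeffding's inequality on a $1/T_s$-net of pairs $(u,u')$, whose logarithmic size is $\mathrm{poly}$. With probability at least $1-T_s^{-2}$, the left side of (5) is uniformly at most
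$$\mathrm{poly}/\sqrt{T_s}=\mathrm{poly}\cdot\delta^{3/(2k)}\tau^2 .$$
In a long stage this is at most $\eta$. Together with Lemma 1, this bounds $\Pr(\mathfrak E)$.

By (1), $D(u)=(F(x_0+\delta u)-F(x^*))/\delta^2$. Let $A=\frac12\nabla^2F(x_0)$, and define $\xi^*=(v^*,E^*)$ by
$$v^*=-\tfrac12A_0^{-1}\nabla D(0),\qquad E^*=(A-A_0)/\tau .$$
Here $\|E^*\|\le1$, and $A_0\succeq I/(4P)$ in a long stage. With this choice,
$$p_{\xi^*}(u)=\langle\nabla D(0),u\rangle+u^\top Au+\delta C_0[u,u,u].$$
For $\|u\|\le R$, Taylor's theorem bounds $|D(u)-D(0)-p_{\xi^*}(u)|$ by $P\delta R^3/6$ if $k=2$, in which case $\tau^2=\delta$. If $k\ge3$, the bound is $\tau^2R^3+P\delta^2R^4/24$. In both cases,
$$|D(u)-D(0)-p_{\xi^*}(u)|\le PR^4\tau^2\le\eta. \tag{8}$$

Let $y=(x^l-x_0)/\delta$. Then $\|y\|\le1/2$, $D(y)=e^2$ and $\nabla D(y)=0$. The Hessian of $D$ is $P\delta$-Lipschitz, so $\|\nabla D(0)+2Ay\|\le P\delta/8$. From the identity
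$$A_0(v^*-y)=(A-A_0)y-\tfrac12\big(\nabla D(0)+2Ay\big)$$
we obtain $\|v^*-y\|\le4P(\tau/2+P\delta/16)\le2P^2\tau\le1/2$. Therefore $\xi^*\in[-1,1]^N$.

Since $\nabla D$ is $P$-Lipschitz and vanishes at $y$, we have $D(v^*)\le e^2+2P^5\tau^2$. Applying (8) at $u=v^*$ gives
$$D(0)\le D(v^*)-p_{\xi^*}(v^*)+PR^4\tau^2\le e^2+c(\xi^*)+\eta .\qquad∎$$

### Proof of Lemma 4

By (3), (5) and Lemma 3, each $\langle g_u,g_*\rangle_{\mathcal D}$ is within $\eta$ of the corresponding entry of $b_U(\xi^*)$. Also $\|g_*\|_{\mathcal D}^2=D(0)$. Expanding the square gives
$$\Big\|g_*-\sum_uw_ug_u\Big\|_{\mathcal D}^2\le e^2+c(\xi^*)-2w^\top b_U(\xi^*)+w^\top G_Uw+\eta\,(1+\|w\|_1)^2 .$$
The last term is at most $2\eta+2\bar m\eta\|w\|^2=2\eta+\frac\lambda2\|w\|^2$. Add $\frac\lambda2\|w\|^2$ to both sides and use (4). ∎

### Proof of Lemma 5

Write $\bar\xi=(1,\xi)\in\mathbb R^{N+1}$. We use three consequences of (4).

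**(a)** We have $H_U(\xi)=c(\xi)-\bar\xi^\top S_U\bar\xi$, with $S_U\succeq0$ and $\|S_U\|\le\mathrm{poly}\cdot|U|/\lambda$. Indeed, $G_U\succeq0$, and the entries of $b_U$ are affine with coefficients bounded by $\mathrm{poly}$. In particular, $H_U$ has degree at most three.

**(b)** If $U\subseteq U'$, then $H_{U'}\le H_U$ on all of $\mathbb R^N$, because the minimum is over a larger space. Hence $S_{U'}\succeq S_U$.

**(c)** If $\xi=(v,E)$ and $v\in U$, then $H_U(\xi)\le\lambda$. To see this, take $w$ to be the indicator of $v$. The objective in (4) becomes
$$-p_\xi(v)-\big(G(v,v)-p_\xi(v)\big)+G(v,v)+\lambda=\lambda .$$

Index the iterations by $j$, and write $H_j$, $S_j$ and $\tilde{\mathbb E}_j$ for the objects of iteration $j$. Let $M_j=\max_{\tilde{\mathbb E}\in\mathcal P}\tilde{\mathbb E}H_j$. By (b), $H_j-H_{j+1}$ is a sum of squares of affine functions, so $M_j$ is nonincreasing. Also $M_0\le\mathrm{poly}$, since $H_0=c$ and all moments lie in $[-1,1]$.

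Suppose the first $J$ iterations do not stop. In each of them,
$$M_j>7\lambda,\qquad \tilde{\mathbb E}_jH_j\ge M_j-\lambda,\qquad \tilde{\mathbb E}_jH_{j+1}\le\lambda . \tag{9}$$
The last inequality holds because, by Lemma 2, $\tilde{\mathbb E}_jH_{j+1}$ is an average of $H_{j+1}$ over the atoms of the rounding, and (c) applies to each atom.

Group these iterations by the dyadic interval containing $M_j$. There are at most $\log_2(\mathrm{poly}\cdot T_s)$ groups. Consider a group whose first iteration is $j_0$, so that $M_{j_0}\le2M_j$ throughout the group. Define
$$W_j=\frac{\lambda}{N+1}I+S_j-S_{j_0},\qquad X_j=\tilde{\mathbb E}_j[\bar\xi\bar\xi^\top].$$
Then $X_j\succeq0$ and $1\le\operatorname{tr}X_j\le N+1$. By (9),
$$\operatorname{tr}(X_jW_j)\le\lambda+\tilde{\mathbb E}_jH_{j_0}-\tilde{\mathbb E}_jH_j\le M_j+2\lambda,$$
$$\operatorname{tr}\big(X_j(W_{j+1}-W_j)\big)=\tilde{\mathbb E}_jH_j-\tilde{\mathbb E}_jH_{j+1}\ge M_j-2\lambda .$$
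Since $M_j>7\lambda$, the second trace is at least half of the first. So the positive semidefinite matrix $W_j^{-1/2}(W_{j+1}-W_j)W_j^{-1/2}$ has an eigenvalue of at least $1/2$. It follows that
$$\det W_{j+1}\ge\tfrac32\det W_j .$$

On the other hand, $|U|\le6N^3J$ and $\lambda\ge1/T_s$. By (a), the determinant grows by a factor of at most $(\mathrm{poly}\cdot JT_s^2)^{N+1}$ over the whole group. Each group therefore has at most $(N+1)\log_{3/2}(\mathrm{poly}\cdot JT_s^2)$ iterations.

Summing over the groups gives $J\le\mathrm{poly}\cdot\log(2J)$. Hence $J\le\bar J$ for some $\bar J=\mathrm{poly}$ that does not depend on $\lambda$. Take $\bar m=6N^3\bar J$.

At termination, $M_j\le8\lambda$. Since $\mathcal P$ contains the evaluation at every point of the cube, $H_U\le8\lambda$ there. ∎

### Proof of Theorem 1

First suppose $e^2>P$. Since $\nabla D(y)=0$ and $\|y\|\le1/2$, we have $D(0)\le e^2+P/8\le2e^2$. Then $\phi=f[x_0]$ has squared error $\delta^2D(0)\le2\varepsilon_{\rm loc}^2$.

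Now suppose $e^2\le P$. Lemmas 4 and 5 give a vector $w$ with
$$\Big\|g_*-\sum_uw_ug_u\Big\|_{\mathcal D}^2+\frac\lambda2\|w\|^2\le e^2+9\lambda .$$
Set $\theta=\delta PR\sqrt{\bar m}\,w$ and $\phi=f[x_0]+\theta^\top\varphi$. Then
$$\|\phi-f[x^*]\|_{\mathcal D}^2\le\delta^2(e^2+9\lambda)\le\varepsilon_{\rm loc}^2+\mathrm{poly}\cdot\delta^2\tau^2,$$
and $\delta^2\tau^2=\delta^{4-2/k}$. Moreover, $\|w\|^2\le2P/\lambda+18\le\mathrm{poly}/\tau^2$. Hence $\|\theta\|^2\le\mathrm{poly}\cdot\delta^{2/k}\le1$ in a long stage, and $\phi\in\Phi$. ∎

### Proof of Theorem 2

Consider a long stage. Localization costs at most $\mathrm{poly}\cdot\delta^{-2}$. The complement of $\mathfrak E$ contributes at most $2/T_s$ to the expected regret.

Condition on any history up to step 4 in which $\mathfrak E$ holds. The remaining contexts are independent of this history and of the agent's actions. By Jensen's inequality and Theorem 1, the quantity $\varepsilon$ in Fact 1 has conditional expectation at most $\sqrt2\,\varepsilon_{\rm loc}+\mathrm{poly}\cdot\delta\tau$. The expected regret of the stage is therefore at most
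$$\mathrm{poly}\cdot\big(\delta^{-2}+\sqrt{T_s}+T_s\delta\tau\big)+O\big(\sqrt K\varepsilon_{\rm loc}T_s\big).$$
By (2), the first term is $\mathrm{poly}\cdot T_s^{\Lambda_k}$.

An unfinished stage costs no more than a finished one, because every round has nonnegative regret. Summing the geometric series over stages proves the bound. Each stage solves $\mathrm{poly}$ semidefinite programs of size $\mathrm{poly}$, and all other steps are polynomial-time. ∎

## Appendix C. Detailed Proof of Theorem 3

### Cryptographic ingredients

Let $\ell$ be a security parameter. One-way functions yield the following two objects (Håstad et al. 1999; Goldreich, Goldwasser, and Micali 1986; Naor 1991).

- A *pseudorandom function* $\chi_\omega:\{0,1\}^\ell\to\{\pm1\}$ with key $\omega\in\{0,1\}^\ell$. For a uniform key, no polynomial-size circuit with oracle access distinguishes it from a random function with non-negligible advantage.
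- A *commitment scheme* with a public random string. Commitments to any two messages are computationally indistinguishable (hiding). For all but a negligible fraction of public strings, no commitment can be opened to two different messages (binding).

Commit to a uniform key $\omega$. Write the commitment algorithm as a circuit of NAND gates whose inputs are the message and the private randomness. Introduce a $0/1$ variable for each wire and a slack variable for each gate. The relation $y_3=\mathrm{NAND}(y_1,y_2)$ holds exactly when $y_1+y_2+2y_3-y_4=2$ for some $y_4\in\{0,1\}$. Add equations that fix the constant wires and set the output wires to the published commitment.

This gives an integer system $By=b$ in $n$ variables, where $n\ge\ell$ is polynomial in $\ell$. The system is computed from public data. It has at most $2n$ rows, each of norm at most $3$, so $\beta=\|B\|$ lies in $[1,5\sqrt n]$. The actual computation of the commitment gives a solution $y^*\in\{0,1\}^n$. If the public string is binding, every $0/1$ solution has $\omega$ on its message wires. We assume binding until the last subsection.

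### The model

Let $h=n^{-q}$, $\delta=h^k$ and $T=h^{-(4k-1)}$. Set
$$\mu=\frac{\delta^2}{12\beta h},\qquad \kappa=\frac1{16\sqrt n},\qquad \vartheta(t)=\tanh\frac{t-\delta}{h}.$$
For $x\in\mathbb R^n$, put $\sigma_i=\sin x_i$ and
$$S(x)=\Big(\sum_i\sigma_i^2\sin^2\vartheta(\sigma_i)+(\delta/h)^2\,\|B\sigma-\delta b\|^2\Big)^{1/2}.$$
Let $y(x)$ be a point of $\{0,1\}^n$ nearest to $\sigma/\delta$.

**Claim.** If $S(x)\le2\mu$, then $By(x)=b$, so $\omega$ can be read from $x$.

*Proof.* We have $|\sin\vartheta(t)|\ge0.6\min(1,|t-\delta|/h)$ and $\max(|t|,|t-\delta|)\ge\delta/2$. Considering the cases $|t-\delta|\le h$ and $|t-\delta|>h$ separately gives
$$|t\sin\vartheta(t)|\ge\frac{\delta}{4h}\operatorname{dist}(t,\{0,\delta\}).$$
Therefore $\|\sigma/\delta-y(x)\|\le4hS/\delta^2$. Also $\|B\sigma/\delta-b\|\le hS/\delta^2$. So the integer vector $By(x)-b$ has norm at most $5\beta hS/\delta^2\le5/6$, and it is zero. ∎

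Define a plane curve $\Gamma=(\Gamma_1,\Gamma_2)$ by
$$\Gamma(S)=\begin{cases}\big(\tfrac{\sqrt3}2S,\ \mu-\tfrac12S\big),&0\le S\le2\mu,\\[2pt]\big(\sqrt{S^2-\mu^2},\ 0\big),&S\ge2\mu.\end{cases}$$
It is $2/\sqrt3$-Lipschitz, and
$$\|\Gamma(S)-\Gamma(0)\|=S\quad\text{for all }S\ge0. \tag{10}$$

The context is $d=(z,i,j)$, uniform on $\{0,1\}^\ell\times\{1,\dots,n\}\times\{0,1\}$. The model is
$$f_1(d;x)=\tfrac12+\kappa\big(\Gamma_1(S(x))+\Gamma_2(S(x))\chi_\omega(z)\big),$$
$$f_2(d;x)=\tfrac12+\kappa\big(\Gamma_1(S(x))-\Gamma_2(S(x))\chi_\omega(z)\big),$$
$$f_3(d;x)=\tfrac14+\tfrac18\begin{cases}\cos x_i,&j=0,\\ \sigma_i\cos\vartheta(\sigma_i),&j=1.\end{cases}$$

The key is needed only where $\Gamma_2\ne0$, and there the Claim recovers it from $x$. So $f$ is computed in polynomial time by a program that contains only public data.

For $C_k$ large, $S\le\sqrt{2n}$, so all values of $f$ lie in $[0,1]$. Since $|t\vartheta'(t)|\le2$, both $t\cos\vartheta(t)$ and $t\sin\vartheta(t)$ are $3$-Lipschitz. Hence $S$ is $4$-Lipschitz and every $f_a(d;\cdot)$ is $1$-Lipschitz. This is Assumption 1.

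The true parameter is $x_i^*=\arcsin(\delta y_i^*)$, and rewards are Bernoulli. Write $\sigma^*=\delta y^*$. For each $i$, either $\sigma_i^*=0$ or $\vartheta(\sigma_i^*)=0$. Hence $S(x^*)=0$ and $\sigma_i^*\cos\vartheta(\sigma_i^*)=\sigma_i^*$. Actions 1 and 2 have true means $\frac12\pm\kappa\mu\chi_\omega(z)$, and action 3 has true mean in $[\frac14,\frac38]$.

### The objective satisfies Assumption 2

By (10), actions 1 and 2 together contribute $2\kappa^2S^2=S^2/(128n)$ to $F(x)-F(x^*)$. Action 3 contributes
$$\frac1{128n}\sum_i\Big[(\cos x_i-\cos x_i^*)^2+\big(\sigma_i\cos\vartheta(\sigma_i)-\sigma_i^*\big)^2\Big].$$
In the sum of the two, the terms $\sigma_i^2\sin^2\vartheta(\sigma_i)$ and $\sigma_i^2\cos^2\vartheta(\sigma_i)$ combine to $\sigma_i^2$. We obtain $128n\,(F(x)-F(x^*))=V(x)+Z(x)$, where
$$V(x)=2\sum_i\big(1-\cos(x_i-x_i^*)\big),$$
$$Z(x)=2\sum_i\sigma_i^*\sigma_i\big(1-\cos\vartheta(\sigma_i)\big)+(\delta/h)^2\|B(\sigma-\sigma^*)\|^2 .$$

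*Smoothness.* Each nonzero term in the first sum of $Z$ equals $2\zeta(\sigma_i)$, where
$$\zeta(t)=\delta\,t\,\Psi\big((t-\delta)/h\big),\qquad \Psi=1-\cos\circ\tanh .$$
The function $\Psi$ is bounded and all its derivatives decay exponentially. Also $|t|\le h(1+|t-\delta|/h)$. The Leibniz rule therefore gives, for every $j\ge1$,
$$|\zeta^{(j)}|=O_j(\delta h^{1-j})=O_j(h^{k+1-j}).$$
The second part of $Z$ is $(\delta/h)^2\le h^2$ times a trigonometric polynomial whose derivatives are bounded by $n^{O(1)}$. It follows that
$$\|\nabla^jZ\|\le n^{O(1)}\ \text{ for }1\le j\le k+1,\qquad \|\nabla^jZ\|\le h\,n^{O(1)}\ \text{ for }j=1,2,$$
with exponents that depend only on $k$. Thus $\nabla F,\dots,\nabla^kF$ are $n^{O(1)}$-Lipschitz, uniformly in $q$. For $C_k$ large, we also have $\|\nabla Z\|\le0.1$ and $\|\nabla^2Z\|\le0.1$.

*Strict saddle.* Reduce $w=x-x^*$ modulo $2\pi$ to $[-\pi,\pi]^n$. There are three cases.

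1. Some $|w_i|\ge2\pi/3$. Then $\nabla^2(V+Z)$ has an eigenvalue at most $-0.9$.
2. All $|w_i|<2\pi/3$ and $\|w\|\ge1/2$. Then $\|\nabla V\|\ge0.8\|w\|$, so $\|\nabla(V+Z)\|\ge0.3$.
3. $\|w\|<1/2$. Then $x$ is within $1/2$ of a point of $x^*+2\pi\mathbb Z^n$, which is a global minimizer. On the unit ball around that point, $\nabla^2(V+Z)\succeq(2\cos1-0.1)I\succeq0.9I$.

Hence $F$ is strict saddle with $\alpha,\gamma,\epsilon=\Omega(1/n)$ and $\varrho=1/2$. Every local minimizer falls in the third case and is therefore global. This proves items 1 and 2 of the theorem.

### The regret bound

Let $\mathcal R=T^{\Lambda_k}/(10^4n)$. We have $\delta^{-2}=T^{\Lambda_k}$ and $\kappa\mu T=T^{\Lambda_k}/(192\beta\sqrt n)$. Hence
$$\mathcal R\le\delta^{-2}/1000\qquad\text{and}\qquad\mathcal R\le\kappa\mu T/10 .$$
Suppose, for a contradiction, that for infinitely many $\ell$ the agent has regret at most $\mathcal R$ on every instance with a binding public string. In the experiments below, the agent is stopped at its polynomial time bound. Note that $T$ is polynomial in $\ell$.

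*Experiment 1.* Draw the key, the public string and the commitment, and run the agent with the reward means given above. Pick a uniform round $t$. Guess that $\chi_\omega(z_t)=1$ if $a_t=1$, and that $\chi_\omega(z_t)=-1$ otherwise. A wrong guess implies regret at least $2\kappa\mu$ in round $t$. The failure probability is thus at most $\mathcal R/(2\kappa\mu T)+o(1)\le0.05+o(1)$, where $o(1)$ accounts for non-binding strings.

*Experiment 2.* Let $m=\lfloor\delta^{-2}/10\rfloor$. In addition, abort and count a failure if the agent selects action 3 for the $(m+1)$-th time. Each selection costs at least $1/8$. By Markov's inequality, the failure probability increases by at most $8\mathcal R/(m+1)+o(1)\le0.08+o(1)$.

*Experiment 3.* In addition, give action 3 the mean $3/8$ when $j=0$ and the mean $1/4$ when $j=1$. Each mean changes by at most $\delta/8$ and stays in $[\frac14,\frac38]$. So each selection of action 3 contributes at most $\delta^2/12$ to the Kullback–Leibler divergence between Experiments 2 and 3. By the chain rule and Pinsker's inequality, the failure probability changes by at most $\sqrt{m\delta^2/24}<0.07$.

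Experiment 3 therefore succeeds with probability at least $0.8-o(1)$. It can be run in polynomial time from the public string, the commitment and oracle access to $\chi_\omega$, because it no longer uses $y^*$.

By hiding, replacing the commitment with a commitment to $0^\ell$ changes the success probability negligibly. The key is then used only through the oracle, so replacing $\chi_\omega$ with a random function also changes it negligibly. For a random function, $z_t$ is new with probability at least $1-T2^{-\ell}$, and its sign is then independent of $a_t$. The success probability is thus at most $1/2+o(1)$, a contradiction.

Hence, for all large $\ell$, some binding instance forces regret greater than $\mathcal R$. This proves item 3. ∎
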